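# On the Optimal Cost of Chain of Thought: Error Accumulation and Kazhdan's Property (T)

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Dong, Cesari and Mao bound the error that accumulates along a given Chain of Thought (CoT). We ask how much of it survives when the chain rule is chosen optimally and the model is only known to be accurate on average on single steps. We answer this for reversible state tracking, where the operations obey the laws of a finitely generated group. On finite state spaces, the optimal amplification of the training error equals a cut ratio of the task, up to a factor of two. For random problems of length $n$ it is either bounded or at least of order $\sqrt n$. Our main result is that, under Kazhdan's property (T), a deterministic chain rule of length polynomial in $n$ turns any model with one-step error $\varepsilon$ into one with $n$-step error $O(\varepsilon)$. The constants depend on neither $n$ nor the number of states, and the errors may be persistent and adversarial. When infinite state spaces are admitted, property (T) is also necessary.

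## 1 Introduction

A language model that is reliable on short questions can often answer a long one by splitting it into steps. This is the benefit of CoT. Its cost is that mistakes are passed on, so an error of $\varepsilon$ per step can become $n\varepsilon$ after $n$ steps. Zhang, Dong, Cesari and Mao [1] formalize both effects through a *chain rule*, which generates questions, and an *answer map*, which answers them. They obtain a sharp worst-case amplification factor in terms of Lipschitz constants. It stays bounded when the steps contract, so that old errors are forgotten.

That analysis takes the chain rule as given. In practice the rule is designed, and it can recompute, cross-check and vote. These devices work well against independent noise. The errors left by training, however, are systematic: a repeated question receives the same wrong answer, and wrong answers may corroborate one another. Learning guarantees only that they are rare under the training distribution. For which tasks can *some* chain rule stop such errors from accumulating, and how much accumulation remains for the others?

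We study this question for state tracking over groups, a standard model of serial reasoning [2, 3]. Every step is a permutation, so nothing is forgotten and contraction is unavailable. The chain rule knows the laws that the operations obey, but must ask the model what each operation does.

**Our contributions.** Further related work is discussed in Section 5.

- We determine the optimal cost over all chain rules up to a factor of two (Theorem 1). The same quantity gives the minimax rate for learning long problems from one-step examples (Corollary 1).
- We prove a gap theorem. Either the optimal cost is bounded, or every chain rule, however long, amplifies the training error by a factor of order at least $\sqrt n$ (Theorem 2). Costs of order $\sqrt n$, $n^{3/4}$ and $n$ all occur.
- Under property (T), we construct a chain rule with bounded cost and polynomial length (Theorem 3). This is the main technical result. On general state spaces, property (T) is exactly the condition for bounded cost (Theorem 4).

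## 2 Formalizing the optimal cost

### 2.1 Learning setting and reasoning risk

Fix a group $\Gamma$ with a finite generating set $S=S^{-1}$ of *operations*. For a word $w=(s_1,\dots,s_n)$, write $\bar w=s_n\cdots s_1\in\Gamma$. The symbol $\mathbb E_s$ denotes the uniform average over $S$.

Let $Z$ be a finite set of *states*. A question is a pair $(w,z)$ of a word and a state. An answer map $f$ sends questions to states and returns a bare state unchanged: $f(\emptyset,z)=z$. A *ground truth* is a map $g(w,z)=\bar wz$ given by an action of $\Gamma$ on $Z$. A *hypothesis* is any answer map, and need not obey the laws of $\Gamma$.

The training distribution $\mu$ is uniform on the one-step questions $S\times Z$. The test distribution $\nu$ draws $w$ from a distribution $\sigma$ on $S^n$ and, independently, a uniform state. We write $\sigma_n$ for the uniform distribution on $S^n$.

As in [1], a $K$-step chain rule $D$ chooses each of its $K$ questions as a function of the prompt and of the earlier questions and answers. Its output $A_{D,f}$ is the last answer. Since bare states are returned unchanged, any deterministic algorithm making at most $K-1$ queries to $f$ is such a rule. We use the $0$-$1$ loss, so the training risk and the reasoning risk are
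$$
R_\mu(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)],\qquad R^D_\nu(f,g)=\Pr_{x\sim\nu}[A_{D,f}(x)\neq g(x)].
$$
A chain rule is specified for every $Z$. The rule and its length may depend on $\Gamma,S,\sigma$ and $Z$, but not on $g$.

**Definition 1.** The *cost* of $D$ is the least $\alpha\in[0,\infty]$ such that $R^D_\nu(f,g)\le\alpha R_\mu(f,g)$ for all $Z,g,f$; it is infinite if no finite $\alpha$ works. The *optimal cost* $\alpha^\star(\sigma)$ is its infimum over all chain rules.

Taking $f=g$ shows that a rule of finite cost makes every test prompt recoverable in the sense of [1]. Under $\sigma_n$, the step-by-step rule has cost at most $n$, because each question on its oracle trajectory has law $\mu$. Its oracle-trajectory risk is exactly $R_\mu(f,g)$, so any excess comes from trajectory mismatch.

**Example 1 (Register arithmetic).** Let $k$ registers hold elements of a finite abelian group, with operations $x_i\leftarrow x_i\pm x_j$ for $i\ne j$. These obey the laws of $\Gamma=\mathrm{SL}_k(\mathbb Z)$. For $k\ge3$, each operation is a commutator of two others, so one answer can be checked against four more. The chain rule may use such laws, but it sees states only through arbitrary names.

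### 2.2 Cost and cuts

Define the *cut ratio*
$$
\kappa(\sigma)=\sup_{Z,A}\frac{\mathbb E_{w\sim\sigma}|A\,\triangle\,\bar wA|}{\mathbb E_s|A\,\triangle\,sA|},
$$
where $Z$ ranges over finite $\Gamma$-sets, $A$ ranges over their non-invariant subsets, and $\sup\emptyset=0$.

**Theorem 1.** For every $\sigma$, we have $\kappa(\sigma)\le\alpha^\star(\sigma)\le2\kappa(\sigma)$.

*Proof sketch.* A cut gives two ground truths that disagree exactly on the questions crossing it. Conversely, two ground truths give a cut, namely the diagonal in their product. So a rule that replaces $f$ by the nearest ground truth has cost at most $2\kappa(\sigma)$. See Appendix A.1. ∎

## 3 Benefit of CoT

Theorem 1 implies that learning single steps and then running a good chain rule is an optimal way to generalize in length. Consider a class of ground truths whose restriction to one-step questions has DS dimension at most $d\ge1$, the multiclass analogue of VC dimension [4]. A learner sees $m$ independent labelled questions from $\mu$ and outputs any predictor, with or without CoT. Let $\mathcal R_m(d,\sigma)$ be the supremum, over such classes, of the minimax expected error under $\nu$.

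**Corollary 1.** For all sufficiently large $m$, we have $\mathcal R_m(d,\sigma)=\Theta(\kappa(\sigma)\,d/m)$, with absolute constants. The upper bound holds for every $m\geq 1$ and is attained by CoT.

The proof is in Appendix A.1. We now ask how this factor grows with $n$, and how long the chain rule has to be.

## 4 Cost of CoT

### 4.1 No free lunch without expansion

In the group algebra $\mathbb R\Gamma$, let
$$
P=\tfrac12+\tfrac12\,\mathbb E_s\,s,\qquad \Delta=1-P.
$$
Let $\lambda_0$ be the infimum of the positive eigenvalues of $\Delta$ on $\mathbb R^Z$, over all finite $\Gamma$-sets $Z$. The group has *property $(\tau)$* if $\lambda_0>0$, that is, if its finite connected state graphs are uniformly expanding [5].

**Theorem 2.** There is an absolute constant $c>0$ for which the following holds.

(a) If $\Gamma$ has property $(\tau)$, then $\alpha^\star(\sigma)\le2/\lambda_0$ for all $n$ and $\sigma$.

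(b) Otherwise, let $n\ge|S|$, $\sigma=\sigma_n$ and $\varepsilon\in(0,1]$. For every chain rule $D$ there exist $Z,g,f$ with
$$
R_\mu(f,g)\le\varepsilon,\qquad R^D_\nu(f,g)\ge c\min\{1,\varepsilon\sqrt n\}.
$$
In particular, $\alpha^\star(\sigma_n)\ge c\sqrt n$.

*Proof sketch.* Part (a) is the Poincaré inequality. In (b), a random word moves an eigenvector with a very small eigenvalue diffusively. Gaussian rounding converts this displacement into a cut. See Appendix A.2. ∎

The hypothesis in (b) obeys every law of $\Gamma$, so no consistency check can expose it. The next result shows that the gap is sharp.

**Proposition 1.** The optimal cost has the following orders of growth.

| Laws | $\Gamma$ | $\alpha^\star(\sigma_n)$ |
|---|---|---|
| Three or more registers | $\mathrm{SL}_k(\mathbb Z)$, $k\ge3$ | $O(1)$ |
| Counters | $\mathbb Z^k$, $k\geq 1$ | $\Theta(n^{1/2})$ |
| A tape of counters with a moving head | $\mathbb Z\wr\mathbb Z$ | $\Theta(n^{3/4})$ |
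| Two registers | $\mathrm{SL}_2(\mathbb Z)$ | $\Theta(n)$ |

In the first row, the step-by-step rule has cost $\Theta(n)$.

### 4.2 Bounded cost at polynomial length under property (T)

The rule behind Theorem 2(a) queries the model at every state. A useful rule should have a length that does not depend on the number of states. We obtain one under *Kazhdan's property (T)*, which asks that the spectrum of $\Delta$ avoid a fixed interval $(0,\lambda)$ in every unitary representation. It implies $(\tau)$, and it holds for $\mathrm{SL}_k(\mathbb Z)$ when $k\ge3$ [6].

**Theorem 3.** Suppose that $\Gamma$ has property (T). There is a constant $C=C(\Gamma,S)$ and, for each $n\ge1$, a deterministic chain rule $D$ with at most $Cn^C$ steps such that
$$
\Pr_{z}\bigl[A_{D,f}(w,z)\ne g(w,z)\bigr]\le C\,R_\mu(f,g)
$$
for every finite $Z$, ground truth $g$, hypothesis $f$ and word $w\in S^n$, with $z$ uniform in $Z$. The rule runs in polynomial time, using only one-step queries and equality tests between states.

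*Proof sketch.* We repair the model in rounds. A round looks at a bounded neighbourhood of a state and guesses the results of all words of bounded length. Clusters of compatible guesses become the states of a new, virtual model.

For a given pattern of errors, we take the Bayes-optimal guesses. At a suitable radius their confidences form almost positive semidefinite matrices. A sum-of-squares certificate for property (T) then shows that the virtual model has at most a third as many defects. A minimax argument removes the dependence on the pattern of errors. After $O(\log n)$ rounds we can afford to follow $w$ step by step, and each round has multiplied the number of queries by only a constant. See Appendix A.3. ∎

Property (T) becomes necessary once the state space may be infinite. In the *general setting*, $(Z,\pi)$ is a standard probability space, states are drawn from $\pi$, all maps are measurable, and the true action preserves $\pi$. We require that hypotheses do not expand volume: $\pi(f(s,A))\le\pi(A)$ whenever $f(s,\cdot)$ is injective on $A$. This is automatic for finite uniform state spaces.

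**Theorem 4.** In the general setting, the conclusion of Theorem 3 holds if $\Gamma$ has property (T), and the conclusion of Theorem 2(b) holds otherwise. Hence the optimal cost is bounded in $n$ if and only if $\Gamma$ has property (T), and then polynomial length suffices.

For the proof, see Appendix A.4.

## 5 Additional related work

**Chain of Thought.** With supervision on traces from the test distribution, sample complexity is now known to be independent of trace length [7–10]. Rajaraman et al. [11] simulate automata with a number of labels subpolynomial in the length, using interactive access to true intermediate states. Here there are no labels beyond single steps. Linear accumulation along a fixed decomposition is classical in imitation learning [12], and Liang, Yuan and Zhou [13] show that it is tight for CoT. Those results, like [1], do not optimize over the chain rule.

**Self-correction.** Repeated restoration goes back to von Neumann [14], who treats independent faults. Blum, Luby and Rubinfeld [15] correct persistent errors by random self-reduction. Applied to a group action, their method needs accuracy on uniformly random group elements, whereas we assume it only on generators. Almost-everywhere transmission [16] also tolerates a constant fraction of adversarial faults, on a network known to the protocol.

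**Rigidity.** It is known that, under property (T), closeness on generators implies closeness on all words; see [17, §5.6]. Related statements concern cuts [18] and invariant percolation [19, 20]. Theorem 1 and Theorem 2(a) translate these ideas to CoT, and Theorem 2(b) adapts the diffusive estimate of Lee and Peres [21]. Rigidity says that the answer is determined, but gives no short procedure for finding it. Theorem 3 supplies one. Its proof uses Ozawa's certificate [22] and Kun's method of smoothing a set and taking a level set [23, 24]. Kun's input already satisfies the laws outside a negligible set, while ours may violate them on a constant fraction of the states. Sum-of-squares certificates of expansion were used for global rounding algorithms in [25].

## 6 Discussion and limitations

Contraction limits the cost of CoT by forgetting errors. Our results identify a second mechanism, in which the laws of the task allow errors to be corrected, and determine when it is available for reversible state tracking.

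We assume exact laws, an invariant state distribution and the $0$-$1$ loss. Irreversible tasks are not covered. The constants in Theorem 3 are very large, and its finitely many lookup tables come from an existence argument. For groups with $(\tau)$ but not (T), we leave open whether bounded cost on finite state spaces is possible with a length independent of $|Z|$.

## References

1. Y. Zhang, Z. Dong, T. Cesari, Y. Mao. On the cost and benefit of chain of thought: a learning-theoretic perspective. arXiv:2605.21260.
2. B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR 2023.
3. W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML 2024.
4. C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
5. A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.
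6. B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*. Cambridge, 2008.
7. N. Joshi et al. A theory of learning with autoregressive chain of thought. COLT 2025.
8. S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.
9. Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423.
10. A. Altabaa, J. Lafferty, O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597.
11. N. Rajaraman et al. Learning to reason with curriculum II: compositional generalization. arXiv:2606.27721.
12. S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS 2010.
13. N.-J. Liang, X.-T. Yuan, P. Zhou. Understanding the out-of-distribution generalization of chain-of-thought reasoning in LLMs. arXiv:2611.06438.
14. J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.
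15. M. Blum, M. Luby, R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.
16. E. Upfal. Tolerating a linear number of faults in networks of bounded degree. *Inf. Comput.*, 1994.
17. A. Furman. A survey of measured group theory. arXiv:0901.0678.
18. G. Robertson, T. Steger. Negative definite functions and a dynamical characterization of property (T) for countable groups. arXiv:1302.5789.
19. R. Lyons, O. Schramm. Indistinguishability of percolation clusters. *Ann. Probab.*, 1999.
20. C. Mukherjee, K. Recke. Haagerup property and group-invariant percolation. arXiv:2303.17429.
21. J. Lee, Y. Peres. Harmonic maps on amenable graphs and a diffusive lower bound for random walks. *Ann. Probab.*, 2013.
22. N. Ozawa. Noncommutative real algebraic geometry of Kazhdan's property (T). *J. Inst. Math. Jussieu*, 2016.
23. G. Kun. On sofic approximations of property (T) groups. arXiv:1606.04471.
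24. G. Kun, A. Thom. Inapproximability of actions and Kazhdan's property (T). arXiv:1901.03963.
25. M. Bafna, B. Barak, P. Kothari, T. Schramm, D. Steurer. Playing unique games on certified small-set expanders. STOC 2021.
26. D. Revelle. Rate of escape of random walks on wreath products and related groups. *Ann. Probab.*, 2003.
27. H. Kesten. Symmetric random walks on groups. *Trans. AMS*, 1959.

## Appendix A. Proofs of the main results

Throughout, $|\gamma|$ is word length and $B_t=\{\gamma\in\Gamma:|\gamma|\le t\}$.

### A.1 Proof for Theorem 1 and Corollary 1

For a subset $A$ of a $\Gamma$-set $Z$, define the *twisted pair* of actions on $Z\times\{0,1\}$ by
$$
g^0(\gamma,(z,b))=(\gamma z,b),\qquad g^1(\gamma,(z,b))=\bigl(\gamma z,\ b\oplus\mathbf 1_A(z)\oplus\mathbf 1_A(\gamma z)\bigr).
$$
At $\gamma$ they disagree on a fraction $|A\triangle\gamma A|/|Z|$ of the states. The output of a chain rule depends only on the hypothesis, so every $D$ satisfies
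$$
R^D_\nu(g^1,g^0)+R^D_\nu(g^1,g^1)\ge\frac{\mathbb E_w|A\triangle\bar wA|}{|Z|},\qquad R_\mu(g^1,g^0)=\frac{\mathbb E_s|A\triangle sA|}{|Z|}.\tag{1}
$$

*Proof of Theorem 1.* If $D$ has finite cost, then $R^D_\nu(g^1,g^1)=0$, and (1) gives the lower bound.

For the upper bound, ask all one-step questions, choose a ground truth $g'$ on $Z$ minimizing $R_\mu(f,g')$, and output $g'(w,z)$. Then $R_\mu(g',g)\le2R_\mu(f,g)$. Let $A$ be the diagonal of $Z\times Z$, with $\Gamma$ acting by $g\times g'$. Then $|A\triangle\gamma A|$ is twice the number of states on which $g$ and $g'$ disagree at $\gamma$. Hence the reasoning risk is at most $\kappa(\sigma)R_\mu(g',g)$. ∎

*Proof of Corollary 1.* By [4], classes of DS dimension $d$ have realizable sample complexity $O((d+\log(1/\delta))/\varepsilon)$, and hence can be learned with expected error $O(d/m)$. Theorem 1 gives the upper bound.

For the lower bound, assume $\kappa=\kappa(\sigma)>0$ and choose a cut with ratio at least $\kappa/2$. Take $d$ disjoint copies of $Z\times\{0,1\}$, each carrying either $g^0$ or $g^1$. This class has $2^d$ members, so its DS dimension is at most $d$. For large $m$, add fixed states until the disagreement set of each copy has $\mu$-mass $p\in[1/(4m),1/(2m)]$. Its $\nu$-mass is then at least $\kappa p/2$.

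Draw the truth uniformly from the class. The sample misses the disagreement set of a given copy with probability at least $1/2$. In that case, any predictor errs in expectation on at least half of this set's $\nu$-mass. The total expected error is at least $\kappa d/(32m)$. ∎

### A.2 Proof for Theorem 2 and Proposition 1

*Proof of Theorem 2.* In any orthogonal representation, $\mathbb E_s\|sv-v\|^2=4\langle\Delta v,v\rangle$.

(a) Let $v$ be the component of $\mathbf 1_A$ orthogonal to the invariant functions. Then
$$
|A\triangle\gamma A|=\|\gamma v-v\|^2\le4\|v\|^2\le\frac{4\langle\Delta v,v\rangle}{\lambda_0}=\frac{\mathbb E_s|A\triangle sA|}{\lambda_0}.
$$
Now apply Theorem 1.

(b) In some finite $\Gamma$-set, choose an eigenvector $v$ with eigenvalue $\lambda\in(0,1/(2n)]$, scaled so that $4\lambda\|v\|^2=1$. Put $\psi(\gamma)=\|\gamma v-v\|^2$. Then $\mathbb E_s\psi(s)=1$ and $\psi(s)\le|S|$.

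Let $W_k=s_1\cdots s_k$ for independent uniform operations, and let $\psi_k=\psi(W_k)$. Since $\mathbb E_s\,sv=(1-2\lambda)v$,
$$
\mathbb E[\psi_k\mid W_{k-1}]=(1-2\lambda)\psi_{k-1}+1 .
$$
Thus $\mathbb E\psi_k\le k$ and $\mathbb E\psi_n\ge n/2$. Also $|\psi_k-\psi_{k-1}|\le2\sqrt{\psi_{k-1}\psi(s_k)}+\psi(s_k)$, so the increment has conditional second moment at most $8\psi_{k-1}+2|S|$. It follows that
$$
\mathbb E\psi_k^2\le\mathbb E\psi_{k-1}^2+10(k-1)+2|S|,
$$
and therefore $\mathbb E\psi_n^2\le7n^2$. The Paley–Zygmund inequality gives $\Pr[\psi_n\ge n/4]\ge1/112$.

Let $G$ be the finite permutation group through which $\Gamma$ acts. Draw a standard Gaussian vector $\xi$ and a uniform $u\in[0,1]$. Put $x\in G$ in bucket $\lfloor u+\varepsilon\langle\xi,x^{-1}v\rangle\rfloor$, and let $A\subseteq G$ contain each bucket independently with probability $1/2$. This cut separates $x$ from $\gamma x$ with probability
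$$
p(\gamma)=\tfrac12\,\mathbb E\min\bigl\{1,\varepsilon\sqrt{\psi(\gamma)}\,|Y|\bigr\},\qquad Y\sim\mathcal N(0,1).
$$
Hence $\mathbb E_s\,p(s)\le\varepsilon/2$ and $\mathbb E\,p(W_n)\ge4c\min\{1,\varepsilon\sqrt n\}$, where $4c=\Pr[|Y|\ge2]/224$.

Take the disjoint union of many independent copies of $(G,A)$. By the law of large numbers, we obtain a finite cut for which the two fractions in (1) are at least $2c\min\{1,\varepsilon\sqrt n\}$ and at most $\varepsilon$, respectively. So (b) holds with $f=g^1$ and some $g\in\{g^0,g^1\}$. ∎

*Proof of Proposition 1.* The triangle inequality gives $\kappa(\sigma_n)\le|S|\,\mathbb E|W_n|$. We use this for the upper bounds in the last three rows.

*Counters.* Here $\mathbb E|W_n|=O(\sqrt n)$. Long cycles violate $(\tau)$, so Theorem 2(b) gives the lower bound.

*Tape.* The operations move the head by $\pm1$ or add $\pm1$ to the current cell. Both $\mathbb E|W_n|$ and the expected sum of absolute cell values are $\Theta(n^{3/4})$ [26]. Act on $(i,y)\in(\mathbb Z/4n\mathbb Z)^2$ by letting head moves change $i$, and letting additions change $y$ when $i=0$. Take $A=\{0\le y<2n\}$. For $\gamma\in B_n$, the number $|A\triangle\gamma A|$ is twice the sum of the absolute cell values of $\gamma$. This gives the lower bound.

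*Two registers.* The group maps onto $\mathrm{PSL}_2(\mathbb Z)=\langle a,b\mid a^2,b^3\rangle$. Let $G$ be a finite quotient of the latter that is injective on a sufficiently large ball. Compare the left action on $G\times\{0,1\}$ with the action in which $a$ also flips the bit across the single edge $\{1,a\}$. Both obey the two relations.

The number of starting points on which they disagree at $\gamma\in B_n$ is proportional to the number of $a$'s in the normal form of $\gamma$. This is $O(1)$ for generators. It has mean $\Omega(n)$ for $W_n$, because random walks on nonamenable groups have positive speed [27]. The argument for (1) now applies.

*Three or more registers.* Theorem 2(a) bounds the optimal cost. For the step-by-step rule, take a finite quotient $G$ injective on $B_n$, and add a fixed state $*$. Let $f$ be correct except that it answers $*$ at the state $1\in G$. Then $R_\mu(f,g)=1/|Z|$. The rule fails from every start whose true path visits $1$ before time $n$. By transience, there are $\Theta(n)$ such starts in expectation. ∎

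### A.3 Proof for Theorem 3

**Constants.** For $\xi\in\mathbb R\Gamma$, let $\xi^*(\gamma)=\xi(\gamma^{-1})$. A *sum of squares* is a finite sum of elements $\xi\xi^*$. Both $P=\frac14\mathbb E_s(1+s)(1+s)^*$ and $\Delta=\frac14\mathbb E_s(1-s)(1-s)^*$ are sums of squares.

Ozawa's theorem [22] states that $\Gamma$ has property (T) if and only if $\Delta^2-\lambda\Delta$ is a sum of squares for some $\lambda>0$. Fix such a $\lambda<1$. Then
$$
(1-\lambda)\Delta-P\Delta P=(\Delta^2-\lambda\Delta)+\Delta P\Delta
$$
is a sum of squares. Multiplying on both sides by powers of $P$ and telescoping gives, for each $t$, finitely many $\xi_i$ with
$$
(1-\lambda)^t\Delta-P^t\Delta P^t=\sum_i\xi_i\xi_i^*.\tag{2}
$$
Set $\beta=1/(400|S|)$ and fix $t\geq 1$ so large that
$$
\|P^{t+1}-P^t\|_1\le\beta,\qquad 5000\,|S|^2\,t\,(1-\lambda)^t\beta^{-3}\le1/36.\tag{3}
$$
The first condition holds eventually because $P^t$ is a $\mathrm{Binomial}(t,\frac12)$ mixture of powers of $\mathbb E_s\,s$. Write $\omega=P^t$, a probability measure on $B_t$. Below, "bounded" means independent of the instance and of $n$.

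**Graphs and instances.** An *$S$-graph* is a finite set $V$ with partial injections $F_s$ satisfying $F_{s^{-1}}=F_s^{-1}$. Write $F_v$ for the composition along a word $v$, and $\operatorname{dist}$ for graph distance. The *$r$-type* of $x$ is the isomorphism class of the labelled ball of radius $r$ rooted at $x$. There are finitely many $r$-types, and two balls of the same type have a unique isomorphism.

An *instance* $I$ consists of an $S$-graph $V$, a finite $\Gamma$-set $Z$, and a set $U\subseteq Z$ identified with a subset of $V$. Vertices outside $U$ may behave arbitrarily. A pair $(s,x)\in S\times U$ is a *defect* unless $sx\in U$ and $F_s(x)=sx$. Let $N=N(I)$ be the number of defects. Each prefix of a word acts injectively, so for every word $v$ of length $j$,
$$
\bar vx\in U\ \text{ and }\ F_v(x)=\bar vx\qquad\text{for all but at most } jN \text{ states } x\in U.\tag{4}
$$
The decoder sees only $V$. The sets $Z$ and $U$ belong to the analysis.

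A *table* of radius $r$ assigns to each $r$-type and each $\gamma\in B_{2t}$ either a vertex of the ball or nothing. On an $S$-graph, put $M_\gamma(x)=y$ if the table names $y$ at $(x,\gamma)$ and names $x$ at $(y,\gamma^{-1})$. Thus $M_\gamma$ is a partial injection with inverse $M_{\gamma^{-1}}$.

A *chart* is a partial map $c:B_t\to V$. An equality involving an undefined value counts as false. Define
$$
\operatorname{dis}(c,c')=1-\Pr_{a\sim\omega}[c(a)=c'(a)],\qquad
\iota(c)=1-\Pr_{a,b\sim\omega}[M_{ba^{-1}}(c(a))=c(b)].
$$
The *true chart* of $z\in Z$ is $c_z(a)=az$, defined when $az\in U$. Call $z$ *coherent* if $\iota(c_z)\le4\beta$. A coherent state need not lie in $U$, which allows missing states to be rebuilt.

**Lemma 1 (Rebuilding).** A fixed table determines, for each $S$-graph $V$, an $S$-graph $(V',F')$ and a partial injection $J:V\to V'$ with the following properties.

(a) Evaluating $F'_s$, $J$ or $J^{-1}$, or testing equality in $V'$, takes a bounded number of edge evaluations and equality tests in $V$.

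(b) For each instance on $V$, there is an injection $z\mapsto[z]$ from coherent states to $V'$. If $z$ and $sz$ are coherent, then $F'_s[z]=[sz]$.

(c) If $z\in U$ is coherent and $M_a(z)=c_z(a)$ for all $a\in B_t$, then $J(z)=[z]$.

*Proof.* The function $\operatorname{dis}$ satisfies the triangle inequality, and $\operatorname{dis}(c,c)\le\iota(c)$. Writing $u=\operatorname{dis}(c,c')$, we have
$$
\iota(c')\le\iota(c)+2u,\qquad 2u(1-u)\le\iota(c)+\iota(c').
$$
The first inequality is a union bound. For the second, if the charts agree at exactly one of $a,b$, then at most one of them passes the test at $(a,b)$.

Call a chart *live* if $\iota(c)\le12\beta$. Two live charts have disagreement at most $24\beta$ or at least $1-24\beta$. Since $24\beta\le0.06$, the first alternative is an equivalence relation.

An *anchor* is a pair $(a,x)\in B_t\times V$, with chart $c_{a,x}(b)=M_{ba^{-1}}(x)$. Let $V'$ be the set of equivalence classes of anchors with live charts. Let $J(x)$ be the class of $(1,x)$ when its chart is live. For $x\neq x'$, the charts $c_{1,x}$ and $c_{1,x'}$ agree nowhere, so $J$ is injective.

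Put $c^s(a)=c(as)$. Call $Y'\in V'$ an *$s$-candidate* of $Y\in V'$ if $\operatorname{dis}(c^s,c')\le\frac12$ for some anchor charts $c$ of $Y$ and $c'$ of $Y'$. Set $F'_s(Y)=Y'$ if $Y'$ is the only $s$-candidate of $Y$ and $Y$ is the only $s^{-1}$-candidate of $Y'$. This defines an $S$-graph.

All values of $c_{a,x}$ lie within distance $r$ of $x$. So anchors whose charts share a value have base vertices within distance $2r$. Represent a class by its bounded list of anchors. Every operation in (a) then requires exploring only a ball of bounded radius.

If $z$ is coherent, averaging over $a$ gives an anchor $(a,az)$ with $\operatorname{dis}(c_{a,az},c_z)\le4\beta$. Its chart is live. Let $[z]$ be its class, which is the unique class equivalent to $c_z$. Distinct true charts agree nowhere, so this map is injective. Claim (c) holds because $c_{1,z}=c_z$ there.

Finally, let $c$ be an anchor chart of $[z]$. Let $A\subseteq\Gamma$ be the complement of the set where $c$ and $c_z$ agree, so that $\omega(A)\le24\beta$. If $a\in B_t$ and $as\notin A$, then $c^s(a)=c_{sz}(a)$. By (3),
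$$
\operatorname{dis}(c^s,c_{sz})\le(\omega s)(A)\le2|S|\,P^{t+1}(A)\le50|S|\beta=\tfrac18 .
$$
If $sz$ is coherent, it follows that $[sz]$ is the only $s$-candidate of $[z]$. The same argument for $s^{-1}$ completes (b). ∎

The next lemma constructs a table adapted to one instance, together with its confidence $H(\gamma,x)$ in each true answer.

**Lemma 2 (Almost positive semidefinite confidences).** For all integers $R\ge t$ and all $\eta>0$, there is a radius $r_0$ with the following property. Every instance admits a table of radius $r_0$ and a function $H:B_{2R}\times Z\to[0,1]$ such that:

(a) $H(1,\cdot)=\mathbf 1_U$ and $H(\gamma,x)=H(\gamma^{-1},\gamma x)$, and $H(\gamma,x)=0$ unless $x,\gamma x\in U$. If $\gamma\in B_{2t}$ and $H(\gamma,x)>\frac12$, then $M_\gamma(x)=\gamma x$.

(b) $\sum_{x\in U}(1-H(\gamma,x))\le5|\gamma|N$ for all $\gamma\in B_{2R}$.

(c) Let $G_z=\bigl(H(ba^{-1},az)\bigr)_{a,b\in B_R}$, and let $\delta_z\in[0,1]$ be its distance from the positive semidefinite (PSD) cone in the entrywise maximum norm. Then $\sum_{z\in Z}\delta_z\le\eta N$.

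*Proof.* Put
$$
\ell=2R,\quad L=\ell|B_\ell|,\quad \eta_1=\frac{\eta}{4|B_R|},\quad j_0=\lceil10L/\eta_1\rceil+1,\quad \zeta=2^{-j_0}\le\eta_1 .
$$

*Step 1: posteriors.* For $\gamma\in B_\ell$, let $T_\gamma(x,y)$ be the indicator on $U\times V$ of the event $y=\gamma x\in U$. Let $\mathcal L_r$ be the space of functions on $U\times V$ that vanish when $\operatorname{dist}(x,y)>r$ and are invariant under isomorphisms of the $r$-balls around $x$. These spaces increase with $r$.

Let $k^r_\gamma$ be the orthogonal projection of $T_\gamma$ on $\mathcal L_r$. Inside the ball, it averages $T_\gamma$ over the vertices of $U$ with the same $r$-type as $x$. So it is nonnegative, with row sums at most $1$. Set $k^r_\gamma(x,\gamma x)=0$ if $\gamma x\notin U$.

Let $\Phi(x,y)=\mathbf 1[y=F_v(x)]$ for a shortest word $v$ representing $\gamma$. For $r\ge\ell$ we have $\Phi\in\mathcal L_r$, so (4) gives
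$$
|U|\ \ge\ \sum_{x\in U}k^r_\gamma(x,\gamma x)=\|k^r_\gamma\|^2\ \ge\ 2\langle T_\gamma,\Phi\rangle-\|\Phi\|^2\ \ge\ |U|-2|\gamma|N.\tag{5}
$$

*Step 2: two scales.* Consider pairs $(\gamma,x)\in B_\ell\times U$ with $\gamma x\in U$. By (4), at most $LN$ of them have $\operatorname{dist}(x,\gamma x)>\ell$. So for some $\rho\in\{2^j\ell:0\le j\le\lceil L/\eta_1\rceil\}$, at most $\eta_1N$ have distance in $(\rho,2\rho]$. Call these pairs *bad*.

For $x\in U$, define $e_r(x)\geq 0$ by
$$
e_r(x)^2=\sum_{\gamma\in B_\ell}\sum_y\bigl(k_\gamma^{r+2\rho}(x,y)-k_\gamma^r(x,y)\bigr)^2 .
$$
By Pythagoras and (5), the sum of $\|e_r\|^2$ over positive multiples $r$ of $2\rho$ is at most $2LN$. We can therefore fix $r$ with $2\rho\le r\le r_0$, where $r_0$ is independent of the instance, such that
$$
\|e_r\|^2\le\zeta^3(|S|+1)^{-\rho}N.
$$

A *cell* is a nonempty set $F_v(O)\cap U$, where $v$ has length at most $\rho$ and $O\subseteq V$ consists of all vertices of one $(r+\rho)$-type. All vertices of a cell have the same $r$-type. Whether a vertex of $U$ belongs to a given cell depends only on its $(r+2\rho)$-type.

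Call a cell *bad* if the mean of $e_r$ on it exceeds $\zeta$. For fixed $v$ the cells are disjoint, and there are at most $(|S|+1)^\rho$ words $v$. By Jensen's inequality, bad cells cover at most $\zeta N$ vertices.

*Step 3: positivity.* Let the table name $y$ at $(x,\gamma)$ when $k^r_\gamma(x,y)>\frac12$. It names nothing otherwise, including at types absent from $U$. We regard it as a table of radius $r_0$. Define
$$
H^0(\gamma,x)=\min\bigl\{k^r_\gamma(x,\gamma x),\ k^r_{\gamma^{-1}}(\gamma x,x)\bigr\}
$$
when $x,\gamma x\in U$ and $\operatorname{dist}(x,\gamma x)\le\rho$, and $H^0(\gamma,x)=0$ otherwise. This function satisfies (a). It satisfies (b) by two applications of (5) and one of (4). Let $G^0_z$ be the associated matrices.

Call $z\in Z$ *regular* if, for $a,b\in B_R$, no pair $(ba^{-1},az)$ is bad and no $az$ lies in a bad cell. All but at most $2|B_R|\eta_1N$ states are regular. We claim that, for regular $z$, the matrix $G^0_z$ is within $\zeta$ of a PSD matrix.

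Since no pair is bad, $\operatorname{dist}(az,bz)\le\rho$ is an equivalence relation on $\{a\in B_R:az\in U\}$. The matrix $G^0_z$ vanishes outside the diagonal blocks of this relation, so consider one block. Fix $a_0$ in it, and put $o=a_0z$. For each $a$ in the block, choose a word $v_a$ of length at most $\rho$ with $F_{v_a}(o)=az$. Let $O$ be the set of vertices with the $(r+\rho)$-type of $o$, and put
$$
\Lambda(a,b)=\#\bigl\{o'\in O:\ F_{v_a}(o'),F_{v_b}(o')\in U,\ \ a^{-1}F_{v_a}(o')=b^{-1}F_{v_b}(o')\bigr\}.
$$
Each $o'$ contributes the matrix of a partial equivalence relation, so $\Lambda$ is PSD. Its diagonal is positive because $o\in O$. The kernel $\min(u,u')$ on positive reals is also PSD. By the Schur product theorem, so is
$$
\widetilde G(a,b)=\Lambda(a,b)\min\bigl\{\Lambda(a,a)^{-1},\Lambda(b,b)^{-1}\bigr\}.
$$

Put $\gamma=ba^{-1}$ and $\chi=F_{v_b}F_{v_a}^{-1}$. Then $\Lambda(a,b)/\Lambda(a,a)$ is the mean of $T_\gamma(x,\chi x)$ over the cell $F_{v_a}(O)\cap U$. This cell is a union of $(r+2\rho)$-type classes of $U$, so we may replace $T_\gamma$ by $k_\gamma^{r+2\rho}$ in the mean. On the same cell, $k^r_\gamma(x,\chi x)$ is constantly $k^r_\gamma(az,bz)$, because $2\rho\le r$. The cell contains $az$ and so is not bad. Therefore
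$$
\bigl|\Lambda(a,b)/\Lambda(a,a)-k^r_\gamma(az,bz)\bigr|\le\zeta .
$$
Exchanging $a,b$ and taking minima gives $|\widetilde G(a,b)-G^0_z(a,b)|\le\zeta$, as claimed.

*Step 4: truncation.* An error of $\zeta$ at every state would be too large when $N\ll|Z|$. Let $n(\theta)$ count the pairs in $B_\ell\times U$ with $1-H^0>\theta$. By (b),
$$
\sum_j2^{-j}n(2^{-j})\le10LN.
$$
So some $\theta=2^{-j}$ with $2\le j\le j_0$ satisfies $\theta\,n(\theta)\le\eta_1N$. Obtain $H$ from $H^0$ by raising all values in $[1-\theta,1]$ to $1$. This preserves (a) and (b).

For all but at most $|B_R|\,n(\theta)$ states $z$, no pair $(ba^{-1},az)$ is counted by $n(\theta)$. Then $G_z$ is identically $0$ or identically $1$, so $\delta_z=0$. Any other regular state has $\delta_z\le\theta+\zeta\le2\theta$. Thus
$$
\sum_z\delta_z\le2|B_R|\,\theta\,n(\theta)+2|B_R|\eta_1N\le\eta N.\qquad∎
$$

Given a table and a set $U'$ of coherent states, Lemma 1 produces a new instance $(V',Z,U')$. Its set of defects is exactly
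$$
\partial U'=\{(s,z):z\in U',\ sz\notin U'\}.
$$
Call $z\in U$ *lost* unless $z\in U'$ and $J(z)=[z]$.

**Lemma 3 (One round).** There are constants $r_0,C_0$ such that every instance admits a table of radius $r_0$ and a set $U'$ of coherent states with $|\partial U'|\le N/6$ and at most $C_0N$ lost states.

*Proof.* Choose $R\ge t+1$ so that $B_R$ supports all the $\xi_i$ in (2). Choose $\eta>0$ with
$$
\eta\Bigl(72+64\sum_i\|\xi_i\|_1^2\Bigr)\le40(1-\lambda)^t,
$$
and apply Lemma 2. Write $G_z[\xi]=\sum_{a,b}\xi(a)\xi(b)G_z(a,b)$ and $q(z)=G_z[\omega]\in[0,1]$. Note that $q(sz)=G_z[\omega s]$.

*The function $q$ is close to $\mathbf 1_U$.* Let $\bar q(z)=\Pr_{a\sim\omega}[az\in U]\ge q(z)$. Lemma 2(b) gives $\|\bar q-q\|_1\le10tN$. By (4), $|U\triangle a^{-1}U|\le2tN$ for $a\in B_t$. Hence
$$
\|q-\mathbf 1_U\|_1\le12tN.\tag{6}
$$

*The function $q$ is smooth.* Extend $\varphi(\gamma)=\sum_xH(\gamma,x)$ linearly. For $\xi$ supported in $B_R$,
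$$
\varphi(\xi\xi^*)=\sum_zG_z[\xi]\ge-\eta N\|\xi\|_1^2 .
$$
Lemma 2(b) also gives $\varphi(\Delta)\le\frac52N$. Applying $\varphi$ to (2), we obtain
$$
\varphi(\omega\Delta\omega)\le\tfrac52(1-\lambda)^tN+\eta N\sum_i\|\xi_i\|_1^2 .
$$

Let $\widetilde G$ be a PSD matrix within $\delta_z$ of $G_z$. Its entries are at most $2$ in absolute value, so Cauchy–Schwarz gives
$$
\bigl(\widetilde G[\omega]-\widetilde G[\omega s]\bigr)^2\le\widetilde G[\omega+\omega s]\,\widetilde G[\omega-\omega s]\le8\bigl(G_z[\omega-\omega s]+4\delta_z\bigr).
$$
Consequently $(q(z)-q(sz))^2\le16\,G_z[\omega-\omega s]+72\delta_z$. Since $\mathbb E_s(\omega-\omega s)(\omega-\omega s)^*=4\omega\Delta\omega$,
$$
\sum_z\mathbb E_s\bigl(q(z)-q(sz)\bigr)^2\le64\,\varphi(\omega\Delta\omega)+72\eta N\le200(1-\lambda)^tN.\tag{7}
$$

*A level set.* Draw $\vartheta$ uniformly from $[1-2\beta,1-\beta]$, and let $U'=\{q>\vartheta\}$. For $z\in U'$, Markov's inequality gives $\Pr_{a,b\sim\omega}[G_z(a,b)\le\frac12]\le4\beta$. By Lemma 2(a), $z$ is coherent.

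A pair $(s,z)$ can lie in $\partial U'$ only if $q(z)>1-2\beta$ and $q(sz)\le1-\beta$. Such a pair either is a defect or has $|q-\mathbf 1_U|\ge\beta$ at $z$ or at $sz$. By (6), there are at most $25|S|tN/\beta$ such pairs. Each lies in $\partial U'$ with probability at most $|q(z)-q(sz)|/\beta$. Cauchy–Schwarz, (7) and (3) give
$$
\mathbb E|\partial U'|\le\frac1\beta\sqrt{\frac{25|S|tN}{\beta}\cdot200|S|(1-\lambda)^tN}\le\frac N6 .
$$
Fix a threshold that satisfies this bound.

If $z\in U$ and $G_z(a,b)>1-\beta$ for all $a,b\in B_t$, then $z\in U'$, and $z$ is not lost by Lemma 1(c). For any other $z\in U$, there are $\gamma\in B_{2t}$ and $x\in U\cap B_tz$ with $H(\gamma,x)\le1-\beta$. (If some $az\notin U$, take $(\gamma,x)=(a,z)$.) By Lemma 2(b), there are at most $C_0N$ such states, where $C_0=10t|B_t||B_{2t}|/\beta$. ∎

*Proof of Theorem 3.* We first remove the dependence of the table on the instance. Let $\mathcal M$ be the finite set of tables of radius $r_0$. For $M\in\mathcal M$, define
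$$
\operatorname{val}(M,I)=\min_{U'}\Bigl(|\partial U'|+\frac{\#\{\text{lost states}\}}{6C_0}\Bigr),
$$
where $U'$ ranges over sets of coherent states. Both $\operatorname{val}(M,\cdot)$ and $N$ are additive over disjoint unions of instances. So the set of vectors
$$
\bigl(\operatorname{val}(M,I)-N(I)/3\bigr)_{M\in\mathcal M}
$$
is closed under addition. By Lemma 3, it misses the open positive orthant. So does its convex hull, since we could otherwise perturb the coefficients to rationals and clear denominators.

A separating hyperplane gives a probability vector $p$ on $\mathcal M$ with $\mathbb E_{M\sim p}\operatorname{val}(M,I)\le N(I)/3$ for all $I$. Replace $p$ by a rational probability vector that is at most $\frac32p$ in each coordinate. Since $\operatorname{val}\ge0$,
$$
\mathbb E_{M\sim p}\operatorname{val}(M,I)\le N(I)/2\qquad\text{for every instance } I.\tag{8}
$$

Now fix $Z,g,f$. The initial instance has $V_0=U_0=Z$, with $F_s(x)=y$ when $f(s,x)=y$ and $f(s^{-1},y)=x$. It has
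$$
N_0\le2|S||Z|\,R_\mu(f,g)
$$
defects. Perform $h=\lceil\log_2n\rceil$ rounds of rebuilding, with independent tables drawn from $p$. In the analysis, use a minimizing $U'$ in each round. By (8), the defect counts satisfy $\mathbb EN_j\le2^{-j}N_0$. The expected number of states lost in any of the rounds is at most $3C_0\sum_j\mathbb EN_j\le6C_0N_0$.

On input $(w,z)$, map $z$ into $V_h$ by $J_h\cdots J_1$, follow $w$ in $V_h$, and map back by the inverses. Output $z$ if anything is undefined. The output is $\bar wz$ unless $z$ was lost, $\bar wz$ was lost, or the true path meets a defect of the last instance. By (4), the expected number of failing $z$ is at most
$$
12C_0N_0+n\,\mathbb EN_h\le(12C_0+1)N_0 .
$$
By Lemma 1(a), each operation in $V_h$ takes $O(1)^h=n^{O(1)}$ queries and equality tests.

Finally, run all $|\mathcal M|^h=n^{O(1)}$ sequences of tables, and return the output of largest total probability. This can be wrong only at a state where the randomized procedure fails with probability at least $\frac12$. The resulting deterministic rule has polynomial length and running time, and its error is at most $4|S|(12C_0+1)R_\mu(f,g)$. ∎

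### A.4 Proof for Theorem 4

Suppose that $\Gamma$ has property (T). In Appendix A.3, let $V$ and $Z$ be standard finite measure spaces. Require the action, the maps $F_s$ and the injection $U\to V$ to preserve measure. Replace counts of states by measures, and sums over $x,z,o'$ by integrals. Sums over $y$ and over group elements remain sums. Every estimate is unchanged, provided that four points are checked.

1. The initial maps $F_s$ preserve measure, because neither they nor their inverses expand it.
2. There are finitely many types and cells. Those of measure zero may be discarded together with everything reachable from them, which is still a null set. So the averages in Lemma 2 are defined, and $\Lambda(a,a)>0$, almost everywhere.
3. Identify each class in $V'$ with its least anchor in a fixed Borel order. This gives $V'$ the measure inherited from $B_t\times V$, with counting measure on $B_t$. The maps $F'_s$ and $z\mapsto[z]$ are injective. On finitely many measurable pieces, they are compositions of the old measure-preserving maps with changes of the $B_t$ coordinate. Hence they preserve measure.
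4. The minimum defining $\operatorname{val}$ becomes an infimum over measurable sets. The decoder does not depend on the chosen sets $U'$, so we may use approximate minimizers and let their error tend to zero.

Now suppose that $\Gamma$ lacks property (T). The spectrum of $\Delta$ in the full group $C^*$-algebra contains some $\lambda\in(0,1/(2n)]$. Extend evaluation at $\lambda$ to a state on that algebra. Its GNS vector $v$ satisfies $\|(\Delta-\lambda)v\|^2=0$.

Regard the representation as real, and repeat the proof of Theorem 2(b) with an isonormal Gaussian process in place of $\xi$. This gives a random subset of $\Gamma$ whose law $\pi$ is invariant under right translation. Let $Z=\{0,1\}^\Gamma$ carry $\pi$ and the action $(\gamma z)(x)=z(x\gamma)$. For $A=\{z:z(1)=1\}$, we have $\pi(A\triangle\gamma A)=p(\gamma)$. The bounds on $p$ from Appendix A.2, together with (1) for the twisted pair of $A$, prove the lower bound. ∎
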